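\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Absence of site-to-site fluctuations in a class of diluted
spin glasses and optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider diluted models on random hypergraphs of uniform
connectivity $d\ge3$, at any positive temperature: the $\pm J$
$p$-spin glass with $p$ or $d$ even, and Bicoloring and its many-color
versions for every $p\ge2$. We prove that the distribution of the
effective field at a site, generated by opening a random and
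arbitrarily slowly diverging number of cavities, is asymptotically the
same for almost all sites. Nothing is assumed about replica symmetry
breaking. It follows that if a limit law of the functional order
parameter is stable under the opening of cavities, then its support is
closed under tensor powers. If such a limit has finitely many steps of
replica symmetry breaking, with distinct overlaps, then it has exactly
the form prescribed by the factorized Ansatz. The main tool is a
rigidity theorem for Lipschitz functions of a random regular
hypergraph.
\end{abstract}

A glassy system has many equilibrium states, and a theory of its low
temperature phase must say how these states look from a single site.
In fully connected spin glasses the answer is encoded in the
distribution of the overlap~\cite{MPV}. When each variable takes part
in finitely many interactions, as in lattice glasses and in random
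optimization problems, a much larger object is needed. Already with
one step of replica symmetry breaking (RSB), each site $i$ has its own
distribution $P_i(h)$ of effective fields, and the order parameter is
a probability law on such distributions~\cite{MON,MP01}.

Franz, Leone, Ricci-Tersenghi and Zecchina~\cite{FLRZ}, building on an
Ansatz of Wong and Sherrington~\cite{WS}, proposed that on hypergraphs
of uniform connectivity all the $P_i$ are equal. The replicas then
fall into groups $g$, and the fraction of sites carrying the
replicated spin $\vec\sigma$ {\em factorizes},
\begin{equation}
c(\vec\sigma)=\prod_{g}\int dP(h)\prod_{a\in g}
\frac{e^{\beta h\sigma^a}}{2\cosh\beta h}\,.
\label{eq:ansatz}
\end{equation}
This hypothesis is what makes their closed-form solutions possible,
and it has become the usual starting point on regular graphs, see
e.g.~\cite{MRT,GS}.

Its motivation is that all sites have the same neighborhood. This
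makes (\ref{eq:ansatz}) compatible with the saddle-point equations,
but it does not show that the Gibbs measure obeys it. In a glass phase
the field at a site depends on the whole sample, and the same
equations have heterogeneous solutions. The replica symmetric spin
glass solution is one of them. For two-spin interactions, so is the
best one-step solution found numerically~\cite{MP03}.

On the rigorous side, factorized one-step formulas have been confirmed
by moment computations for particular problems at large
connectivity~\cite{DSS}. The general theory retains the site
dependence. This is true of the decomposition into Bethe states on
regular graphs~\cite{COP}, and of the recently proved M\'ezard--Parisi
formula for Poisson connectivities~\cite{MPF}. It is also true of
Panchenko's theorem that, after a small perturbation, spin
distributions are limits of hierarchical ones~\cite{PAN}: at each site
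a quenched variable remains at the root of the hierarchy. We know of
no earlier result that removes this variable at all temperatures.

In this Letter we prove that site-to-site fluctuations are absent at
every positive temperature, whatever the pattern of RSB. The result
covers Bicoloring for all connectivities $d\ge3$, and the $p$-spin
glass when $p$ or $d$ is even. This includes the even connectivities
for which Ref.~\cite{FLRZ} gives its compact solution. We do not
determine the number of RSB steps. We show that a stable solution with
finitely many steps can be exact only if it is factorized.

\medskip

Fix $p\ge2$ and $d\ge3$. There are two kinds of {\em nodes}: $N$ sites
with $d$ slots each, and $Nd/p$ plaquettes with $p$ slots each. A
sample $G$ consists of a uniformly random matching of site slots to
plaquette slots, whose pairs we call {\em links}, and of independent
uniform signs $J_a=\pm1$ on the plaquettes. The spins take values in a
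finite set $\Omega$, and the Gibbs measure is
$\mu_G(\sigma)\propto\prod_i\nu(\sigma_i)\prod_a\psi_a(\sigma_{\partial a})$.
Brackets $\langle\cdot\rangle$ denote the average over independent
replicas. Throughout, the model is one of the following.
\begin{itemize}
\item {\em Spin glass.} Here $\Omega=\{\pm1\}$, $\nu=1$,
$\psi_a=1+J_a\tanh(\beta)\,\sigma_1\cdots\sigma_p$ with
$0<\beta<\infty$, and at least one of $p,d$ is even.
\item {\em Coloring.} Here $\nu>0$ is arbitrary and
$\psi_a=1-\sum_{s\in\Omega}\theta_s\mathbf 1\{\sigma_1=\dots=\sigma_p=s\}$,
where $0\le\theta_s<1$ and at most one $\theta_s$ vanishes. This
includes Bicoloring, the Potts antiferromagnet in a uniform field, and
the lattice gas with finite repulsion.
\end{itemize}

To {\em open} a plaquette is to remove its factor $\psi_a$. For even
$d$, to open a site is to replace its spin by two spins, each keeping
a random half of the slots; $\sigma_i$ then denotes the first of the
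two. We allow the sample to have {\em defects}, chosen independently
of $G$. This means that $o(N)$ nodes are {\em marked}, that marked
nodes may be open, and that the weight may be multiplied by any
positive function of the marked spins. Defects can be used to break a
global symmetry, for instance. There need not be any.

The {\em dilution} $G_T$ is obtained by opening $t$ uniformly chosen
unmarked plaquettes, with $t$ uniform in $\{1,\dots,T\}$. For the spin
glass with odd $p$ we also open $t'$ uniformly chosen unmarked sites,
with $t'$ an independent copy of $t$. The opened nodes become marked.
We write $\E_T$ for the average over the dilution at fixed $G$, and
$\mu^{\mathbf i}$ for the marginal of $\mu$ on a tuple $\mathbf i$ of
sites.

\begin{theorem}\label{th:sites}
Let $T\to\infty$ with $T=o(N)$. Fix $k\ge1$ and a continuous function
$\Theta$ of a probability measure on $\Omega^k$. If $\mathbf i$ and
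$\mathbf j$ are independent uniform $k$-tuples of sites, then
\begin{equation}
\E\,\bigl|\,\E_T\,\Theta(\mu_{G_T}^{\mathbf i})
-\E_T\,\Theta(\mu_{G_T}^{\mathbf j})\,\bigr|\longrightarrow0 .
\end{equation}
\end{theorem}

In the cavity picture, a few distant cavities reshuffle the weights of
the pure states and leave the states themselves intact. The law of
$\mu^i_{G_T}$ at fixed $G$ is therefore the finite-size counterpart of
$P_i(h)$. The theorem says that it is the same for almost all $i$,
however slowly $T$ diverges.

The functional order parameter of $n$ replicas is the random measure
$c_n=N^{-1}\sum_i\delta_{(\sigma_i^1,\dots,\sigma_i^n)}$ on
$\Omega^n$. Suppose that all the $c_n$ converge in law along a
subsequence. We call the limit {\em stable} if $G_T$ gives the same
limit for each fixed $T$. This is a form of the stochastic stability
that underlies the cavity method~\cite{AC}. It can always be enforced,
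in the manner of~\cite{COP}, by starting from $G_K$ with $K\to\infty$
arbitrarily slowly, since the laws of $(G_K)_T$ and $G_K$ are within
$O(T/K)$ in total variation.

We also recall the general form of an $r$-step solution. Let $\cP_0$
be the set of probability measures on $\Omega$, and $\cP_{j+1}$ the
set of probability measures on $\cP_j$. Put $P\in\cP_r$ at the root of
an infinitely branching tree of depth $r$, and give each child an
independent sample from the measure at its parent. Place $n$ replicas
at leaves, and let each draw its spin independently from the measure
at its leaf. The law $c_\pi(P)$ of these $n$ spins depends only on the
genealogy $\pi$, which is the array of depths of last common
ancestors. A limit {\em has $r$ steps} if, for some law $\cQ$ on
$\cP_r$ and all $n$,
\begin{equation}
c_n=\int d\cQ(P)\,c_\pi(P),
\label{eq:rstep}
\end{equation}
where $\pi$ is random and takes each possible value with positive
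probability. We require $q_0<\dots<q_r$, where the overlap $q_j$ is
the probability under (\ref{eq:rstep}) that two replicas separating at
depth $j$ agree. The law $\cQ$ describes the site-to-site
fluctuations.

\begin{theorem}\label{th:fact}
Consider any stable limit of the order parameter.
\begin{enumerate}
\item[(a)] If $c$ is in the support of the law of $c_n$, then
$c^{\otimes g}$ is in the support of the law of $c_{ng}$ for every
$g\ge1$.
\item[(b)] If the limit has $r$ steps for some $r\ge0$, then $\cQ$ is
a point mass. For Ising spins and $r=1$ this is Eq.~(\ref{eq:ansatz}).
\end{enumerate}
\end{theorem}

Part (a) applies also with infinitely many steps. A related statement
holds sample by sample and needs no stability. Divide $ng$ replicas
into $g$ groups of $n$, with order parameters
$c^{(1)},\dots,c^{(g)}$, and put
$\mathcal D=\|c_{ng}-c^{(1)}\otimes\dots\otimes c^{(g)}\|_1$.

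\begin{corollary}\label{cor:zero}
For all $n,g\ge1$ and $\delta,\epsilon>0$ there is $a>0$ such that,
for large $N$, we have $\langle\mathbf 1\{\mathcal D<\delta\}\rangle\ge a$
with probability at least $1-\epsilon$. In particular, for the spin
glass without defects, the Gibbs probability that two replicas have
overlap in $(-\delta,\delta)$ is bounded away from zero in
probability.
\end{corollary}

The last assertion is a diluted counterpart of the theorem of
Auffinger and Chen that, in zero field, the origin belongs to the
support of the Parisi measure~\cite{AUC}.

\medskip

We begin the proofs with a statement in which no spins appear. A {\em
switching} $\tau$ exchanges the ends of two links, and we set
$\Delta_\tau f(G)=f(\tau G)-f(G)$. Switchings of disjoint pairs of
links commute. A gauge transformation at site $i$ reverses $J_a$ once
for each link between $i$ and $a$. Call $f=f_N$ {\em admissible} if
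\begin{itemize}
\item $|\Delta_\tau f|\le L$ for all $\tau$ and $G$, with $L$
independent of $N$;
\item $f$ is invariant under permutations of unmarked nodes of the
same kind (plaquettes carry their signs along), under permutations of
the slots of an unmarked node, and under gauge transformations at
unmarked sites.
\end{itemize}
The function $f$ and the $o(N)$ marked nodes may be random,
independently of $G$. For uniformly bounded random variables we write
$U\approx V$ if $\E(U-V)^2\to0$, and we call $U$ {\em negligible} if
$U\approx0$.

\begin{theorem}\label{th:rigid}
Let $f$ be admissible, and let $\tau,\tau'$ be independent uniform
switchings. If $\Delta_\tau\Delta_{\tau'}f\approx0$, then
$\Delta_\tau f\approx0$.
\end{theorem}

The idea is to expand $f$ over subgraphs. The equivalence of the nodes
excludes subgraphs with leaves, and the hypothesis excludes those of
size proportional to $N$. Smaller subgraphs of a random graph are so
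sparse that, having no leaves, they consist almost entirely of long
paths. A response carried by paths is a sum of many exchangeable
contributions, and such a sum cannot be bounded unless it vanishes.
The use of sparsity in a spectral expansion recalls
Friedgut~\cite{FRI}, and the last step is akin to the Gaussian
rigidity of eigenvectors found by Backhausz and Szegedy~\cite{BS}.

We shall often {\em plant} a fixed finite forest of nodes and links.
That is, we put it on uniformly chosen distinct unmarked nodes and
slots, and match the remaining slots uniformly. Up to $o(1)$ in total
variation, this is the same as drawing $G$ first and exploring each
tree from an independent uniform root, since with high probability the
exploration meets no cycle, no marked node and no other tree. Hence a
negligible expression stays negligible if we extend the trees, add new
trees, or fix the signs of the planted plaquettes. Moreover, switching
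two links of different trees gives exactly the planted law of the new
forest. The hypothesis of Theorem~\ref{th:rigid}, which we assume
until that theorem is proved, therefore gives
\begin{equation}
\Delta_\tau\Delta_{\tau'}f\approx0\quad
\text{whenever the four links lie in four different trees.}
\label{eq:smooth}
\end{equation}
We put $\cE=\E(\Delta_\tau f)^2\le L^2$, with $\tau$ uniform.

The following construction will be used twice. Take two links $e,e'$,
and let $x,y$ be ends of the same kind of $e$ and $e'$. Attach to $x$
and $y$ isomorphic trees $\cT$ and $\cT'$, with equal signs on
corresponding plaquettes. The trees may consist of $x$ and $y$ alone.
Call their unused slots {\em leaves}. Suppose that each tree has $M$
leaves, all on nodes of one kind. Add a {\em pool} of $R\ge4M$ nodes
of the opposite kind and $R-2M$ spare nodes of the same kind, with one
slot singled out on each. For an injection $\iota$ of the leaves into
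the pool, link each leaf $u$ to $\iota(u)$, and link the rest of the
pool to the spare nodes. Plant all these forests on the same nodes,
with the same matching of the other slots. Let $\gamma(\iota)$ be the
value of $\Delta_\tau f$ in the sample given by $\iota$, where $\tau$
switches $e$ and $e'$.

By (\ref{eq:smooth}), the way the spare nodes are linked has a
negligible effect on $\gamma(\iota)$. We fix it as a function of the
image of $\iota$. Every limit of the joint law of the $\gamma(\iota)$
is then invariant under permutations of the pool.

\begin{lemma}\label{lem:twin}
Let $\kappa$ exchange corresponding leaves of $\cT$ and $\cT'$. Then
$\gamma(\iota\kappa)=-\gamma(\iota)$. If $\iota$ and $\iota'$ have
disjoint images, then $\E\,\gamma(\iota)\gamma(\iota')\to0$.
\end{lemma}

\begin{proof}
Switching $e,e'$ and then exchanging the labels of the two trees turns
the sample given by $\iota$ into the one given by $\iota\kappa$, and
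conversely. This proves the first claim. The pairs $(\iota,\iota')$
and $(\iota,\iota'\kappa)$ differ by a permutation of the pool. So
$\E\,\gamma(\iota)\gamma(\iota')$ equals its own negative up to
$o(1)$.
\end{proof}

A {\em branch} at a node of a forest is a link of that node together
with everything behind it.

\begin{lemma}\label{lem:three}
In a planted forest take three links in three different branches at a
node. Let $\tau_1,\tau_2,\tau_3$ switch them with links of three other
trees. Then $\Delta_{\tau_1}\Delta_{\tau_2}\Delta_{\tau_3}f\approx0$.
\end{lemma}

\begin{proof}
We first treat three links incident to the node. Fix $B\ge3$ and
$\eta>0$. In this proof $C$ depends only on $p,d,L$, and $C_B$ may
depend also on $B$ and $\eta$.

Partition the site slots uniformly into blocks of size $B$,
independently of $G$, and add to each block the $B$ plaquette slots
matched to it. Fewer than $B$ links are left over. Given the blocks,
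the leftover links, the signs and the function $f$, the sample
consists of independent uniform bijections, one in each block. Let
$E_b$ average over the bijection in block $b$, and let $Q_b=1-E_b$.
For a set $A$ of blocks, let $w(A)$ be the conditional mean square of
the Efron--Stein component
$\prod_{b\in A}Q_b\prod_{b\notin A}E_b\,f$~\cite{ES}. Let $k_x(A)$ be
the number of slots of the node $x$ that lie in blocks of $A$. We
shall bound from both sides the quantity
\[
W=\E\sum_A\xi(A)\,w(A),\qquad\text{where}\quad
\xi(A)=\sum_x\bigl(k_x(A)-1\bigr)_+\le2B|A| .
\]

{\em Upper bound.} The spectral gap of random
transpositions~\cite{DS} says that
$\operatorname{Var}u\le\frac{B-1}4\,\E(\Delta_\tau u)^2$ for any
function $u$ of a uniform permutation of $B$ objects, with $\tau$ a
uniform transposition. We apply this in one block, and in two blocks
at once. Two random slots of a random block form a uniform pair
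independent of $G$, and likewise for two blocks. Hence
\begin{equation}
\E\sum_A|A|\,w(A)\le\frac{Nd}4\,\cE,\qquad
\E\sum_A|A|(|A|-1)\,w(A)=\sum_{b\ne b'}\E(Q_bQ_{b'}f)^2=o(N^2).
\label{eq:poinc}
\end{equation}
The first sum is also at most $NdL^2/4$ surely. By the second
estimate, for any fixed $\delta>0$ the sets with $|A|>\delta N$
contribute $o(N)$ to $W$.

For a given $A$ with $|A|=a\le\delta N$, reveal its $2Ba$ slots one at
a time. Then $\xi(A)$ counts the slots that fall on a node already
visited. If $\delta$ is small, each does so with conditional
probability at most $C_Ba/N$. The probability that
$\xi(A)>(1+\eta)|A|$ for some such $A$ is therefore at most
\[
\sum_{1\le a\le\delta N}\Bigl(\frac{eNd}a\Bigr)^a2^{2Ba}
\Bigl(\frac{C_Ba}N\Bigr)^{(1+\eta)a},
\]
which tends to zero for small $\delta$. We conclude that
\begin{equation}
W\le(1+\eta)\frac{Nd}4\,\cE+o(N).
\label{eq:upper}
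\end{equation}

{\em Lower bound.} Choose a uniform slot of either kind. Let $x$ be
its node and $b$ its block, and let $E_x$ be the product of the
$E_{b'}$ over the blocks of the other slots of $x$. With probability
$1-o(1)$ all the blocks considered below are distinct, and their nodes
are unmarked. At fixed $B$ the exceptional event contributes $o(1)$.
We claim that $h=(1-E_x)f$ satisfies
\begin{equation}
\E(Q_bh)^2\ge\cE/4-C/B-o(1).
\label{eq:noleaf}
\end{equation}

Let $E'$ average over the rearrangements of the $B-1$ other links of
$b$. The mean square of $(1-E')h$ is at most the sum of those of
$(1-E')Q_{b'}f$, over the other blocks $b'$ at $x$. By the spectral
gap these are bounded in terms of second differences on four
asymptotically independent uniform links. So $h\approx E'h$.

Now $E'h$ depends on the block $b$ only through the partner of the
chosen slot. Choose uniformly another slot of the same kind in $b$,
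with node $y$, and let $\tau$ switch the links of the two slots. This
gives the chosen slot a uniform new partner. With
$\gamma=\Delta_\tau f$ we obtain
\[
\E(Q_bh)^2=\frac{B-1}{2B}\,\E(\Delta_\tau h)^2+o(1)
=\frac{B-1}{2B}\,\E\bigl((1-E_x)\gamma\bigr)^2+o(1).
\]
The commuting projections $E_x$ and $E_y$ satisfy
$(1-E_x)+(1-E_y)\ge1-E_xE_y$, and $x,y$ play symmetric roles. Thus
\[
\E\bigl((1-E_x)\gamma\bigr)^2\ge\tfrac12\cE
-\tfrac12\,\E\,\gamma(G)\gamma(G')-o(1),
\]
where $G'$ is $G$ with the other blocks at $x$ and $y$ resampled.

Except with probability $C/B$, each of the other slots of $x$ and $y$
has a new partner in $G'$. Given the resampling permutations, we are
then in the situation of Lemma~\ref{lem:twin}, with $\cT=\{x\}$,
$\cT'=\{y\}$ and disjoint images. The resampled blocks supply the pool
and the spare nodes. If $x,y$ are plaquettes, the lemma requires
$J_x=J_y$. This is no restriction. A gauge transformation at all $B$
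sites of one resampled block at $y$ acts on the signs in the same way
for every bijection in the blocks, and it reverses $J_y$ but not
$J_x$. Hence $\E\,\gamma(G)\gamma(G')\le C/B+o(1)$, which proves
(\ref{eq:noleaf}).

The left side of (\ref{eq:noleaf}) is the mean weight of the sets $A$
that contain $b$ and have $k_x(A)\ge2$. There are $2Nd$ slots, and
$(k-1)_+\ge\frac k2\mathbf 1\{k\ge2\}+\frac12\mathbf 1\{k\ge3\}$.
Therefore
\begin{equation}
W\ge Nd\Bigl(\frac\cE4-\frac CB\Bigr)
+\frac12\sum_x\E\,(Q_{b_1}Q_{b_2}Q_{b_3}f)^2-o(N).
\label{eq:lower}
\end{equation}
The sum is over nodes with at least three slots, and $b_1,b_2,b_3$ are
the blocks of three random slots of $x$.

The leading terms of (\ref{eq:upper}) and (\ref{eq:lower}) cancel. For
a uniform node of either kind with at least three slots, this leaves
$\E(Q_{b_1}Q_{b_2}Q_{b_3}f)^2\le C(\eta+1/B)+o(1)$. Let $\tau_j$
switch the $j$-th of the three links with a uniform other link of
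$b_j$. The three partners are asymptotically independent and uniform.
Also $\Delta_{\tau_j}=\Delta_{\tau_j}Q_{b_j}$, and this operator has
norm at most $2$. So the third difference has mean square at most
$64C(\eta+1/B)+o(1)$. As $\eta$ and $B$ are arbitrary, it is
negligible.

{\em General links.} We use induction on the number of the three links
that are not incident to the node. Suppose that the first is not, and
let $e_1$ be the link of the node that leads to it. Plant one more
isolated link, and let $\rho$ switch it with $e_1$. With
$\Psi=\Delta_{\tau_2}\Delta_{\tau_3}f$ we have
\[
\Delta_{\tau_1}\Psi(G)=\Delta_{\tau_1}\Psi(\rho G)
+\Delta_\rho\Psi(G)-\Delta_\rho\Psi(\tau_1G).
\]
The last two terms are negligible by induction. In $\rho G$ the first
link is no longer in the tree of the other two. So the remaining term
is negligible by (\ref{eq:smooth}), applied to $\tau_1,\tau_2$ in
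$\rho G$ and in $\tau_3\rho G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rigid}]
In the construction preceding Lemma~\ref{lem:twin}, let $x,y$ be sites
and let $\cT,\cT'$ be complete trees of depth $2m$, with $m\ge1$. Then
$M=(d-1)^{m+1}(p-1)^m\ge4$. Take $R=M^3$, and set all signs in the two
trees equal to $+1$. Any choice of these signs can be changed into any
other by gauge transformations at sites of the trees other than $x,y$.
Such transformations commute with $\tau$, so
$\E\,\gamma(\iota)^2=\cE+o(1)$.

Keep $m$ fixed, and pass to a subsequence along which $\cE$ tends to
its upper limit $\cE_*$ and the finite family $\gamma(\iota)$
converges in law. We now work with the limit, in which negligible
quantities vanish.

Giving a leaf an unused pool node amounts to a switching with an
isolated link. The mixed second difference of $\gamma$ under two such
changes, at different leaves, is zero. For leaves of the same tree
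this is Lemma~\ref{lem:three}, because $e$ (or $e'$) and the links at
the two leaves lie in three branches at one node. For leaves of
different trees it is (\ref{eq:smooth}), applied before and after
$\tau$.

Any two assignments of the other leaves that avoid two pool nodes
$z,z'$ are joined by single changes that also avoid them. So the
increment of $\gamma$ when $\iota(u)$ goes from $z'$ to $z$ does not
depend on the rest of $\iota$. It is the same for all leaves $u$ of
$\cT$, because the automorphisms of $\cT$ permute the leaves
transitively and preserve $\gamma$. By Lemma~\ref{lem:twin} it has the
opposite sign for the leaves of $\cT'$. Increments add, so this one
has the form $\phi(z)-\phi(z')$ for a random function $\phi$ on the
pool. For disjoint images we find
\begin{equation}
\gamma(\iota)-\gamma(\iota')
=\sum_{u\in\cT}\bigl[\phi(\iota u)-\phi(\iota'u)\bigr]
-\sum_{u\in\cT'}\bigl[\phi(\iota u)-\phi(\iota'u)\bigr].
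\label{eq:additive}
\end{equation}
The $2M$ terms are orthogonal, since transposing $\iota u$ and
$\iota'u$ in the pool reverses one of them and fixes the others. By
Lemma~\ref{lem:twin} the left side has mean square $2\cE_*$. Hence
$\cE_*=M\,\E[\phi(z)-\phi(z')]^2$, for a uniform pair $z\ne z'$.

Finally we use the bound $|\gamma|\le L$. It shows that any two values
of $\phi$ differ by at most $2L$. Assign to the leaves of $\cT$ first
the $M$ pool nodes with the largest $\phi$ and then the $M$ with the
smallest, keeping those of $\cT'$ fixed elsewhere. The two sums of
$\phi$ differ by at most $2L$. So the other $R-2M$ values lie in an
interval of length $2L/M$, and
\[
\cE_*\le M\Bigl(\frac{4L^2}{M^2}+4L^2\,\frac{4M}R\Bigr)=\frac{20L^2}M .
\]
Since $M$ is arbitrarily large, $\cE_*=0$.
\end{proof}

\medskip

We now return to the spin systems. Theorem~\ref{th:rigid} will show
that the free energy, averaged over a dilution, does not depend on how
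the cavities are joined together. A positivity argument will then show
that the cavities are all alike. It uses the expansion of the
logarithm familiar from the interpolation bounds~\cite{FL}.

\begin{proof}[Proof of Theorem~\ref{th:sites}]
Put $Y=G_T$ and $S=\lceil\sqrt T\rceil$. For a function $\Phi$ of a
sample, let $\overline\Phi(Y)=\E[\Phi(Y_S)\mid Y]$ be its average over
a further dilution. Let $Y^+$ be $Y$ with one more uniform unmarked
node opened, of a kind that the dilution opens. For uniformly bounded
$\Phi$,
\begin{equation}
\overline\Phi(Y^+)\approx\overline\Phi(Y).
\label{eq:stable}
\end{equation}
Indeed, the laws of $Y^+$ and $Y$ are within $o(1)$, so the two sides
have the same second moment up to $o(1)$, while
$\E[\overline\Phi(Y^+)\mid Y]=\overline\Phi(Y)+O(1/S)$. The same
argument applies if $\Phi$ depends also on finitely many uniformly
chosen slots, or on finitely many uniformly chosen nodes among those
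opened by the dilution.

{\em The free energy.} Let $F=\ln Z$. A switching alters two factors
$\psi_a$, so $\overline F$ is admissible, and
$\Delta_\tau\overline F=\overline{\Delta_\tau F}$. Let $\tau'$ be a
second uniform switching. By (\ref{eq:stable}), opening the two
plaquettes of $\tau'$ changes $\Delta_\tau\overline F$ negligibly,
both in $Y$ and in $\tau'Y$, which has the same law. Once they are
open, $\tau'$ has no effect. Thus
$\Delta_{\tau'}\Delta_\tau\overline F\approx0$, and
Theorem~\ref{th:rigid} gives
\begin{equation}
\Delta_\tau\overline F\approx0 .
\label{eq:flat}
\end{equation}

{\em Cavities.} For the spin glass with odd $p$, let {\em joint} mean
site and put $\ell=2$. In all other cases let it mean plaquette and
put $\ell=p$. An open joint leaves $\ell$ {\em cavity spins}, which we
list in random order. They are the two spins of the site, or the spins
linked to the slots of the plaquette. Closing the joint multiplies the
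weight by a factor $\chi$ of these spins, which is $1+\sigma_1\sigma_2$
(up to a constant) or $\psi_a$, respectively.

Let $\cC$ be the set of cavity spins of the joints opened between $G$
and $Y$, counted with multiplicity. Then $|\cC|\to\infty$ in
probability. The Gibbs measure does not depend on how $\cC$ is grouped
into joints, nor on the signs of the open plaquettes. Given everything
else, both are uniform. So if we open finitely many further uniform
joints, the new sample together with the new cavity spins has, up to
$o(1)$, the law of $Y$ together with independent uniform elements of
$\cC$.

Choose two uniform unmarked joints, and let $I=(i_1,\dots,i_\ell)$ and
$I'=(i_1',\dots,i_\ell')$ be the cavity spins they would leave.
Exchange $i_1$ and $i_1'$ between them, obtaining the tuples
$\tilde I,\tilde I'$. This takes one switching for plaquettes and
$d/2$ switchings for sites. Each of these is asymptotically uniform
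and independent of the current sample. By (\ref{eq:flat}) the change
in $\overline F$ is negligible. The further dilution avoids the two
joints with probability $1-o(1)$, so in the sample with both joints
open
\[
\overline{\ln\langle\chi(\sigma_I)\chi(\sigma_{I'})\rangle}\approx
\overline{\ln\langle\chi(\sigma_{\tilde I})\chi(\sigma_{\tilde I'})\rangle}.
\]
The logarithm on the left is $\ln\langle\chi(\sigma_{I'})\rangle$ plus
the value of $\ln\langle\chi(\sigma_I)\rangle$ when the second joint
is closed. By (\ref{eq:stable}), opening that joint changes the
average of the latter term negligibly. The right side is treated in
the same way. Put $H(I)=\overline{\ln\langle\chi(\sigma_I)\rangle}$.
We have shown that in $Y$, for uniformly chosen distinct cavity spins,
\begin{equation}
H(I)+H(I')-H(\tilde I)-H(\tilde I')\approx0 .
\label{eq:four}
\end{equation}
All these logarithms are uniformly bounded. For sites, this is because
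each of the two spins has conditional probabilities bounded away from
zero, given all the other spins.

For the spin glass with even $p$, we use (\ref{eq:four}) on the event
that both joints have $J_a=-1$. For odd $p$ we make gauge
transformations at the spins $i_1$ and $i_1'$, which preserve the law
and replace $\chi$ by $1-\sigma_1\sigma_2$ in all four terms. In every
case, then, (\ref{eq:four}) holds with
\begin{equation}
\chi(\sigma_1,\dots,\sigma_\ell)=1-\sum_s\lambda_s
\prod_{j=1}^\ell u_s(\sigma_j),\qquad\lambda_s>0 .
\label{eq:chi}
\end{equation}
For the spin glass there is a single function $u(\sigma)=\sigma$, and
$\ell$ is even. For coloring, the $u_s$ are the indicators of the
colors with $\theta_s>0$. In both cases the $u_s$ and the constants
span all functions on $\Omega$, and
$|\langle1-\chi(\sigma_I)\rangle|$ is bounded away from $1$ on tuples
of distinct cavity spins.

{\em Positivity.} For $\mathbf s=(s_1,\dots,s_n)$ put
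$X_{\mathbf s}(i)=\prod_{a=1}^nu_{s_a}(\sigma_i^a)$ and
$\Lambda_{\mathbf s}=n^{-1}\prod_a\lambda_{s_a}>0$. Expanding the
logarithm,
\[
-H(I)=\sum_{n\ge1}\ \sum_{\mathbf s}\Lambda_{\mathbf s}\,
\overline{\Bigl\langle\prod_{j=1}^\ell X_{\mathbf s}(i_j)\Bigr\rangle}.
\]
Let $H_0$ be the result of keeping only $n\le n_0$. It is defined on
all of $\cC^\ell$. On distinct tuples it is uniformly within
$\epsilon(n_0)$ of $H$, where $\epsilon(n_0)\to0$.

Fix $2\le m\le\ell$, and write the left side of (\ref{eq:four}) with
$H_0$ and with independent uniform arguments in $\cC$. Center it in
each of $i_1,\dots,i_m$, and average over all the other arguments.
This is an orthogonal projection, and it annihilates the last three
terms. Computing the mean square of what remains gives
\begin{equation}
\sum_{n,n'\le n_0}\ \sum_{\mathbf s,\mathbf s'}
\Lambda_{\mathbf s}\Lambda_{\mathbf s'}\,
\E\bigl\langle(v_{\mathbf s}v'_{\mathbf s'})^{\ell-m}\,
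C_{\mathbf s\mathbf s'}^{\,m}\bigr\rangle\le16\,\epsilon(n_0)^2+o(1).
\label{eq:positive}
\end{equation}
Here the unprimed and primed replicas come from two independent
further dilutions of $Y$. The numbers $v_{\mathbf s}$ and
$v'_{\mathbf s'}$ are the means of $X_{\mathbf s}$ and
$X'_{\mathbf s'}$ over $\cC$, and $C_{\mathbf s\mathbf s'}$ is their
covariance over $\cC$.

For the spin glass take $m=\ell$, which is even. For coloring take
$m=2$. There the $X$'s are indicators, so
$|C_{\mathbf s\mathbf s'}|\le\min(v_{\mathbf s},v'_{\mathbf s'})$. In
both cases each bracket in (\ref{eq:positive}) dominates an even
moment of $C_{\mathbf s\mathbf s'}$. Keep one term, and let
$N\to\infty$ and then $n_0\to\infty$. We get
$C_{\mathbf s\mathbf s'}\approx0$ for all $\mathbf s,\mathbf s'$.

Products of the $u_s$ over subsets of the replicas span all functions
on $\Omega^n$. So the joint empirical distribution on $\cC$ of $n$
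unprimed and $n$ primed replicas is asymptotically the product of its
two marginals. Now fix $k'$ and a function $\Phi$ of $n$ replicas of
$k'$ spins. For $K\in\cC^{k'}$ put
$U(K)=\overline{\langle\Phi(\vec\sigma_K)\rangle}$. The mean of
$U(K)^2$ over $K$ is the expected integral of $\Phi\otimes\Phi$ under
the $k'$-th power of the joint distribution. The square of the mean of
$U(K)$ is the same expression with the product of the marginals. Thus
$U(K)$ is, up to a negligible error, equal to its mean over $K$. Every
polynomial in the marginal $\mu^K$ has the form $\langle\Phi\rangle$.
By uniform approximation,
\begin{equation}
\overline{\Theta'(\mu^K)}\approx|\cC|^{-k'}\sum_{K'\in\cC^{k'}}
\overline{\Theta'(\mu^{K'})}
\label{eq:cav}
\end{equation}
for every continuous $\Theta'$ and uniform $K$.

{\em Back to the bulk.} Up to $o(1)$, a uniform site is the site of
the first cavity spin of a uniform unmarked joint. Represent
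$\mathbf i$ and $\mathbf j$ in this way by $2k$ joints. If these are
spin glass plaquettes we may assume that their signs are $+1$, by a
gauge transformation at another site of each. Open the joints, and let
$K_1,K_2$ list the cavity spins of the first and of the last $k$ of
them.

The marginals before opening are recovered by reweighting with the
factors $\chi$, and the normalization is bounded away from zero. So
there is one continuous function $\Theta'$ for which
$\Theta(\mu^{\mathbf i})=\Theta'(\mu^{(K_1,K_2)})$ and
$\Theta(\mu^{\mathbf j})=\Theta'(\mu^{(K_2,K_1)})$, where the right
sides refer to the opened sample. Both tuples are asymptotically
uniform, and (\ref{eq:cav}) gives
$\overline{\Theta(\mu^{\mathbf i})}\approx\overline{\Theta(\mu^{\mathbf j})}$.
Finally, average over $Y$ at fixed $G,\mathbf i,\mathbf j$. Given $G$,
the laws of $(G_T)_S$ and $G_T$ are within $O(S/T)=o(1)$, and the
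theorem follows.
\end{proof}

\medskip

It remains to pass to the order parameter. Draw the $g$ groups of $n$
replicas from $g$ independent dilutions $G_T$ of one sample $G$. We
claim that
\begin{equation}
\lim_{T\to\infty}\ \limsup_{N\to\infty}\ \E\langle\mathcal D\rangle=0 .
\label{eq:chaos}
\end{equation}
By a diagonal argument it suffices to consider $T\to\infty$ with
$T=o(N)$. Let $X_i$ be a function of the first group at site $i$, and
$V_i$ a function of the other groups at site $i$, both bounded by $1$.
The square of their covariance over the sites is the mean, over
$i,j,k,l$, of
\[
\tfrac14\,(X_i-X_j)(X_k-X_l)\,(V_i-V_j)(V_k-V_l).
\]
Given $G$, the first group is independent of the others. The mean
square covariance is therefore at most $\E|\Gamma_{ijkl}|$ for uniform
indices, where
$\Gamma_{ijkl}=\E_T\langle(X_i-X_j)(X_k-X_l)\rangle$. This array has
mean zero over its indices, so $\E|\Gamma_{ijkl}|\to0$ by
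Theorem~\ref{th:sites}. Induction on $g$ proves (\ref{eq:chaos}).

Equation (\ref{eq:chaos}) is a form of disorder chaos~\cite{CHA}. For
diluted $p$-spin glasses with Poisson connectivities, Chen, Kim and
Sen proved chaos of the overlap when many more than $N/\ln N$
couplings are resampled~\cite{CKS}. In the present models a dilution
of any diverging size suffices, for all multi-overlaps.

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
Opening one node changes the probability of each configuration by a
bounded factor. So for a constant $C$ depending only on the model,
\begin{equation}
\mu_G(\sigma)\ge e^{-CT}\mu_{G_T}(\sigma).
\label{eq:density}
\end{equation}
By (\ref{eq:chaos}) we can fix $T$ such that, for large $N$ and with
probability at least $1-\epsilon$ over $G$, the replicas from the $g$
dilutions have $\mathcal D<\delta$ with conditional probability at
least $1/2$. Take $a=\frac12e^{-CTng}$. For the spin glass without
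defects, gauge invariance makes a replica uniformly distributed after
averaging over the signs, so its magnetization tends to zero in
probability. The case $n=1$, $g=2$ then gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fact}]
(a) Let $O$ be an open neighborhood of $c$, and let $\alpha>0$ be its
probability under the limit law. By stability, for each fixed $T$, one
group drawn from $G_T$ has its order parameter in $O$ with probability
at least $\alpha-o(1)$. By Jensen's inequality, all $g$ groups drawn
from independent dilutions do so with probability at least
$\alpha^g-o(1)$. Given $\delta>0$, use (\ref{eq:chaos}) to fix $T$
such that $\mathcal D\ge\delta$ has probability less than $\alpha^g/2$
for large $N$. By (\ref{eq:density}), $ng$ replicas of $G$ itself have
all $c^{(j)}\in O$ and $\mathcal D<\delta$ with probability at least
$\frac12e^{-CTng}\alpha^g-o(1)$. Since $O$ and $\delta$ are arbitrary,
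every closed neighborhood of $c^{\otimes g}$ has positive probability
in the limit.

(b) Fix a genealogy $\pi$ of $n$ replicas, and let
$c=\int d\cQ\,c_\pi$. There are finitely many genealogies of $2n$
replicas, so (a) gives $c\otimes c=\int d\cQ\,c_{\pi'}$ for one of
them, $\pi'$. The $q_j$ are distinct, so $\pi'$ coincides with $\pi$
on each of the two groups. Under $c\otimes c$, replicas of different
groups agree with probability $\sum_sc_1(s)^2$, which is at most $q_0$
by Jensen's inequality. Hence in $\pi'$ the two groups separate at the
root, and $c_{\pi'}(P)=c_\pi(P)\otimes c_\pi(P)$. We obtain
\[
\int d\cQ(P)\,c_\pi(P)\otimes c_\pi(P)
=\Bigl(\int d\cQ(P)\,c_\pi(P)\Bigr)^{\otimes2}.
\]
The diagonal entries show that $c_\pi(P)$ has zero variance under
$\cQ$. This holds for each of the countably many $\pi$. The family
$c_\pi(P)$ determines $P$, by uniqueness in de Finetti's theorem
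applied at each level of the tree. So $\cQ$ is a point mass.
\end{proof}

\medskip

To summarize, in the coloring models, and in the $\pm J$ spin glass
with $p$ or $d$ even, uniform connectivity makes the sites equivalent
in the Gibbs measure at every positive temperature. This is the
hypothesis of Ref.~\cite{FLRZ}, and it holds however the replica
symmetry is broken. A finite-step solution with site-dependent field
distributions may give a better variational bound than the factorized
one, but it cannot be a stable limit of these models.

Two cases of uniform connectivity considered in Ref.~\cite{FLRZ} are
not settled here. When $p$ and $d$ are both odd, Eq.~(\ref{eq:flat})
still holds, but a site cannot be cut in half and the terms of
(\ref{eq:positive}) have no evident sign. At zero temperature,
Theorem~\ref{th:rigid} still applies to the ground state energy, but
the expansion in replicas is not available.

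\end{document}
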